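# An Uncertainty Principle for the Variance Estimation Problem for One-dimensional Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The common variance of a one-dimensional Gaussian mixture can be read from its Fourier data: once the correct Gaussian factor is removed, the data form a Hankel matrix of low rank. We ask how small a perturbation can produce low rank at a wrong variance, and obtain two results. First, for $k$ components, rank $l$, and a fixed ratio $R>1$ of the wrong standard deviation to the true one, the smallest such perturbation has size $\exp(-\Theta(kl))$. Thus the rank criterion can be misled by noise of size $\exp(-ck^2)$, although two mixtures with these variances always differ by at least $\exp(-Ck)$. Second, we find the sharp constant: the size is $\exp(-(\pi/4+o(1))kl/R)$ when $1\ll R\ll\min(k,l)$. The extremal examples come from Poisson summation. The matching bound is an uncertainty principle for sums of Gaussian wave packets of two different widths, and it requires no separation, positivity, or bound on the coefficients.

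**Keywords:** Gaussian mixture models, variance estimation, Hankel matrix, uncertainty principle, resolution limit.

# 1 Introduction

A Gaussian mixture describes a population made of several normally distributed groups. In one dimension and with a common variance $s^2$, its density is

$$\sum_{i=1}^k \frac{\pi_i}{\sqrt{2\pi s^2}}\exp\Big(-\frac{(x-\mu_i)^2}{2s^2}\Big),\qquad \pi_i>0,\quad \sum_i\pi_i=1. \tag{1.1}$$

When $s^2$ is known, recovering the means and weights is a classical moment problem. A standard way to find $s^2$ is to remove a trial variance from the data and check whether a matrix formed from the result loses rank.

Lindsay [9] did this with moments, taking the smallest nonnegative root of a Hankel determinant. Wu and Yang [15] proved that this approach estimates a bounded variance from $n$ samples with error $O(M^2k\,n^{-1/(2k)})$ when $|\mu_i|\le M$, and that the power of $n$ is optimal. Agostini, Améndola and Ranestad [1] studied the same minors algebraically, together with identifiability for generic parameters.

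Liu and Zhang [11] replaced the moments by equispaced values of the characteristic function. Their singular value ratio (SVR) method multiplies the Hankel matrix of these values by a trial Gaussian factor and searches for a gap in its singular values. It returns the variance and the model order together. Their argument shows that, without noise and under a nondegeneracy condition, the true variance is an isolated point of low rank.

Singular values cannot tell whether a low-rank matrix comes from real means and positive weights. The competitors of the true model are therefore all exponential sums with complex parameters. The known quantitative results do not cover these competitors. The bounds of [15], and the recent sharp results on the model order [5] and on an unknown covariance [2], compare mixtures with other mixtures. Approximation of a single Gaussian by $k$ narrower ones has error $e^{-\Theta(k)}$ [12], and the known rates for cosine sums are also geometric in $k$ [3].

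This suggests that low rank at a wrong variance requires noise of size at least $e^{-O(k)}$. We show that much smaller noise suffices, and we determine how small it can be.

## 1.1 Mathematical Model and Main Contributions

Put $v=s^2/2$. Following [11], we also call $v$ the variance, and we write $\iota$ for the imaginary unit. The Fourier data of (1.1) are

$$Y(\omega)=e^{-v\omega^2}\sum_{i=1}^k\pi_ie^{\iota\mu_i\omega}. \tag{1.2}$$

Let $\mathcal M_k(v)$ be the set of such functions with at most $k$ components.

Let $\mathcal E_k$ be the set of entire functions $p$ satisfying $\prod_{i=1}^k(\partial-a_i)p=0$ for some complex numbers $a_i$, called the exponents of $p$. These are the $k$-term exponential sums and their confluent forms. Define

$$\mathcal G_k(v)=\{e^{-v\omega^2}p(\omega):p\in\mathcal E_k\}\supset\mathcal M_k(v).$$

If the noisy data $Y+W$ belong to $\mathcal G_l(u)$, then removing the variance $u$ gives Hankel matrices of rank at most $l$, whatever the sampling step and cutoff frequency. The least noise that can have this effect at $u=R^2v$ is

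$$\tau^+_{k,l}(R)=\inf\{\|Y-Z\|_\infty:\ Y\in\mathcal M_k(v),\ Z\in\mathcal G_l(R^2v)\},$$

where the norm is taken over $\mathbb R$. We also consider

$$\tau_{k,l}(R)=\inf\{\|Y-Z\|_\infty:\ Y\in\mathcal G_k(v),\ \|Y\|_\infty=1,\ Z\in\mathcal G_l(R^2v)\}.$$

By dilation, neither quantity depends on $v$. Clearly $\tau_{k,l}\le\tau^+_{k,l}$. Our contributions are the following.

- For all $k,l\ge1$ and $R>1$, we prove
$$\big(e^{-20}(1-R^{-2})\big)^{kl}\le\tau_{k,l}(R)\le\tau^+_{k,l}(R)\le\Big(6+\frac Rk\Big)\exp\Big(-\frac{\pi kl}{4R}\Big). \tag{1.3}$$
The lower bound uses only $6kl+1$ Fourier data. It gives a global and quantitative identifiability theorem for the rank criterion.

- We prove that the constant $\pi/4$ is sharp. If $R\to\infty$ and $\min(k,l)/R\to\infty$, then
$$\log\frac1{\tau_{k,l}(R)}\ \sim\ \log\frac1{\tau^+_{k,l}(R)}\ \sim\ \frac\pi4\,\frac{kl}{R}. \tag{1.4}$$

The closest analogue of the product $kl$ is the discrete uncertainty principle $|\operatorname{supp}f|\,|\operatorname{supp}\hat f|\ge N$ on $\mathbb Z_N$, whose extremals are Dirac combs [4]. We borrow the idea of proving that inequality by counting the dimension of a space of translates (see [13]). In our problem there is no grid, the exponents may be complex or may collide, and the coefficients may be arbitrarily large.

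## 1.2 Paper organization

Section 2 states the results on low rank at a wrong variance. Section 3 compares the rank criterion with methods that use positivity. Section 4 describes the resulting phase transition in the noise level. Section 5 lists what remains open, and the Appendix contains the proofs.

# 2 Low rank at a wrong variance

## 2.1 Notation and Preliminaries

The letter $C$ denotes absolute constants that may change from line to line. Given $Y\in\mathcal G_k(v)$, a step $h>0$ and a trial variance $u\ge0$, put

$$f_q=e^{vh^2q^2}Y(qh),\qquad \lambda=(u-v)h^2.$$

The modulated Hankel matrix of [11] is

$$\mathbf E(u)\circ\mathbf Y=\big(e^{\lambda(a+b-K)^2}f_{a+b-K}\big)_{a,b=0}^K.$$

Its singular values are $\sigma(u,1)\ge\dots\ge\sigma(u,K+1)$. We write $\sigma^W(u,j)$ for those obtained from the data $Y+W$. The SVR functional is $\sigma^W(u,l)/\sigma^W(u,l+1)$. Weyl's inequality gives

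$$|\sigma^W(u,j)-\sigma(u,j)|\le(K+1)e^{uK^2h^2}\max_{|q|\le K}|W(qh)|. \tag{2.1}$$

If $Y\in\mathcal M_k(v)$, reversing the order of the columns produces the Hermitian matrix

$$\mathbf T(u)=\big(e^{\lambda(a-b)^2}f_{a-b}\big)_{a,b=0}^K, \tag{2.2}$$

which has the same singular values.

## 2.2 Existence of spurious variances

With the smallest useful matrix, the rank drops at a wrong variance even without noise.

**Proposition 2.1.** *Let $Y$ be given by (1.2), and let $K=k\ge3$. Suppose that the numbers $e^{\iota\mu_ih}$ are distinct and that $Y(qh)\ne0$ for $|q|\le k$. Then $\sigma(u,k+1)=0$ for some $u>v$.*

**Remark 2.1.** The uniqueness statement in [11, Theorem 2.1] must therefore be restricted to a neighborhood of $v$, which is the case treated in its proof.

A larger matrix removes such exact coincidences, as Theorem 2.2 will show. The following approximate coincidence persists for every choice of sampling points.

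**Theorem 2.1.** *Let $u=R^2v$ with $R>1$. Put $a=\pi l/(kR)$ and $d=2\sqrt{a(u-v)}$. Let $Y\in\mathcal M_k(v)$ have means $jd$ and weights proportional to $e^{-aj^2}$, where $j$ runs over the integers with $|j|<k/2$. Then some $Z\in\mathcal G_l(u)$ satisfies*

$$\|Y-Z\|_\infty\le\Big(6+\frac Rk\Big)\exp\Big(-\frac{\pi kl}{4R}\Big).$$

The density of this mixture is nearly a wide Gaussian times a periodic function, and $Z$ keeps at most $l$ harmonics of that function. The two descriptions are related by Jacobi's theta transformation. The same functions appear as approximate grid states in quantum optics [7].

**Remark 2.2.** Take $k=l=10$ and $R=2$. The mixture has nine components, spaced $3.07$ standard deviations apart, and its smallest weight is about $10^{-11}$. A perturbation smaller than $6\times10^{-17}$ gives rank at most nine at four times the true variance.

## 2.3 Global stability of the rank criterion

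**Theorem 2.2.** *Let $Y\in\mathcal G_k(v)$ with $|Y(0)|=1$ and $0<v\le V$. Take $K=3kl$ and $h=(Vkl)^{-1/2}$. Then, for every $u\in[0,V]$,*

$$\sigma(u,l+1)\ge\Big(\frac{|u-v|}{e^9V}\Big)^{kl}.$$

For these parameters, the factor $(K+1)e^{uK^2h^2}$ in (2.1) is at most $e^{11kl}$. To obtain the lower bound in (1.3), translate $Y$ and $Z$ so that $|Y(0)|=\|Y\|_\infty$. Then take $V=u$ and $W=Z-Y$, so that $\sigma^W(u,l+1)=0$.

**Remark 2.3.** Take $l=k$, and let $\hat v$ minimize $\sigma^W(u,k+1)$ over $[0,V]$. Since $\sigma(v,k+1)=0$, two applications of (2.1) give

$$|\hat v-v|\le2e^{20}V\|W\|_\infty^{1/k^2}.$$

This bound involves neither the separation of the means nor the smallest weight.

## 2.4 The sharp constant

**Theorem 2.3.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all $k,l\ge1$ and $R\ge C_\eta$,*

$$\tau_{k,l}(R)\ge\exp\Big(-(1+\eta)\frac{\pi kl}{4R}-C_\eta(k+l)\Big).$$

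Theorems 2.1 and 2.3 together give (1.4). We deduce Theorem 2.3 from the following statement about approximating $e^{\pi z^2}$ by a quotient of two exponential sums.

**Proposition 2.2.** *Consider a sequence of tuples $(k,l,c,L,f,g)$ with $c>0$, $c\to0$ and $L/(k+l)\to\infty$. Suppose that $f\in\mathcal E_k$, $g\in\mathcal E_l$, $f(0)=1$, and that for all $z=x+\iota y$,*

$$|f(z)|\le e^{\pi x^2+c|z|^2},\qquad |f(z)-e^{\pi z^2}g(z)|\le e^{\pi x^2+c|z|^2-L}. \tag{2.3}$$

*Then $\liminf ckl/L\ge4$.*

The proof establishes a local uncertainty principle inside the region $|x|+|y|<\sqrt{L/c}$. For a square $I\times J$ in this region, the number of exponents of $f$ associated with $I$, multiplied by the number of exponents of $g$ associated with $J$, is asymptotically at least the area of the square. We then sum over squares with disjoint projections.

# 3 Comparison with Methods That Use Positivity

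For a genuine mixture, the phenomenon of Theorem 2.1 occurs only above the true variance. The next estimate is a variant of the moment matrix arguments in [12, 15]. We include it to make the comparison in the same norm.

**Proposition 3.1.** *Let $Y\in\mathcal M_k(v)$ and $0<u<v$. Take $K=l$ and $h=(vl)^{-1/2}$. Then every eigenvalue of $\mathbf T(u)$ is at least $(e^{-6}(1-u/v))^l$. Consequently, every $Z\in\mathcal G_l(u)$ satisfies*

$$\|Y-Z\|_\infty\ge\big(e^{-8}(1-u/v)\big)^l.$$

Consider two mixtures with at most $k$ components whose standard deviations have ratio $R>1$. Applying the proposition to the wider one shows that their Fourier data differ by at least

$$\big(e^{-8}(1-R^{-2})\big)^k. \tag{3.1}$$

For fixed $R$, noise of size $e^{-Ck}$ is thus small enough to distinguish the two variances. By (1.3), the rank condition alone is guaranteed to do so only at noise level $e^{-\Theta(k^2)}$. The information it discards is the sign of the eigenvalues of $\mathbf T(u)$. Lindsay's choice of the smallest root retains this information.

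# 4 Phase Transition in the variance estimation problem

In the spirit of the computational resolution limit of [10], define

$$R^*(k,l,\sigma)=\sup\{R\ge1:\tau^+_{k,l}(R)<\sigma\}.$$

This is the largest factor by which a fit of rank at most $l$ can overstate the standard deviation of a $k$-component mixture at noise level $\sigma$.

**Corollary 4.1.** *Write $L=\log(1/\sigma)$.*

1. *If $L/(kl)\to\infty$, then $R^*\to1$.*
2. *If $L/(kl)\to0$ and $L/(k+l)\to\infty$, then*
$$R^*(k,l,\sigma)\sim\frac\pi4\,\frac{kl}{\log(1/\sigma)}.$$

*Proof.* By (1.3), $\tau^+_{k,l}(R)<\sigma$ implies $1-R^{-2}<e^{20-L/(kl)}$. This proves the first claim.

For the second, put $R_0=\pi kl/(4L)$, which tends to infinity, and fix $0<\eta<1$. At $R=(1-\eta)R_0$, Theorem 2.1 eventually gives $\tau^+_{k,l}(R)\le(6+l)e^{-L/(1-\eta)}<\sigma$. For all $R\ge(1+2\eta)R_0$, Theorem 2.3 eventually gives

$$\tau^+_{k,l}(R)\ge\exp\Big(-\frac{1+\eta}{1+2\eta}L-C_\eta(k+l)\Big)>\sigma.\qquad\square$$

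When $l=k$ and $k\ll\log(1/\sigma)\ll k^2$, the data determine the variance of a mixture within a factor $1+o(1)$, by (3.1). In the same range, $R^*$ tends to infinity.

# 5 Conclusion and Future Works

We have determined the exponential order of the noise at which the modulated Hankel matrix can have low rank at a wrong variance. It is governed by the product of the two ranks, with sharp constant $\pi/4$ for large $R$.

Three questions remain. For fixed $R>1$, we have found the order of $\log(1/\tau_{k,l}(R))$ but not its constant. We conjecture that (1.4) still holds as $k,l\to\infty$. Next, our extremal mixtures have very small outer weights, and the threshold for comparable weights may be different. Finally, our noise is bounded and deterministic, and we make no claim about how often sampling noise leads the SVR method to a spurious variance.

# 6 Appendix

## 6.1 Proof of Proposition 2.1

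The matrix $\mathbf T(v)$ is positive semidefinite, of size $k+1$ and rank $k$. Its second smallest eigenvalue is therefore positive. The identity

$$(a-b)^2=2(a-k/2)^2+2(b-k/2)^2-(a+b-k)^2$$

shows that $\mathbf T(u)$ is congruent to $(e^{-\lambda(a+b-k)^2}f_{a-b})_{a,b}$. As $u\to\infty$, this matrix converges to a Hermitian antidiagonal matrix with nonzero entries $f_{2a-k}$. The limit has $\lfloor(k+1)/2\rfloor\ge2$ negative eigenvalues. Hence the second smallest eigenvalue of $\mathbf T(u)$ is negative for large $u$, and it vanishes at some $u>v$. $\square$

## 6.2 Proof of Theorem 2.1

Put $S=\sum_{j\in\mathbb Z}e^{-aj^2}$, $b=\pi k/(lR)$ and $L=\pi kl/(4R)$. Then $L=ak^2/4=bl^2/4$. Poisson summation gives

$$Y_\infty(\omega):=\frac{e^{-v\omega^2}}S\sum_{j\in\mathbb Z}e^{-aj^2+\iota jd\omega}=\frac{\sqrt{\pi/a}}S\sum_{m\in\mathbb Z}e^{-v\omega^2-(u-v)(\omega-2\pi m/d)^2}. \tag{6.1}$$

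Setting $\omega=0$ shows that $\sqrt{\pi/a}\le S$.

The components with $|j|\ge k/2$ have total weight at most $2S^{-1}e^{-L}\sum_{j\ge0}e^{-aj^2}\le2e^{-L}$. Removing them and renormalizing gives $Y$. Hence $\|Y-Y_\infty\|_\infty\le4e^{-L}$.

Let $Z$ be the part of the right side of (6.1) with $|m|<l/2$. Each term is $e^{-u\omega^2}$ times an exponential, so $Z\in\mathcal G_l(u)$. The maximum of the $m$-th summand over $\omega$ is

$$\exp\Big(-\frac{v(u-v)}u\cdot\frac{4\pi^2m^2}{d^2}\Big)=e^{-bm^2}.$$

Therefore

$$\|Y_\infty-Z\|_\infty\le\frac{2e^{-L}}{1-e^{-bl}}\le2\Big(1+\frac R{\pi k}\Big)e^{-L}.$$

Adding the two bounds proves the theorem. $\square$

## 6.3 Proof of Theorem 2.2

We use two standard facts. The second is a form of Gautschi's estimate [6].

**Lemma 6.1.** *Let $\mathcal A$ be a $d$-dimensional space of continuous functions on a compact set. There are points $t_1,\dots,t_d$ and functions $\ell_i$ with $|\ell_i|\le1$ such that $\phi(t)=\sum_i\ell_i(t)\phi(t_i)$ for all $\phi\in\mathcal A$. If $\phi$ is only within uniform distance $\varepsilon$ of $\mathcal A$, this identity holds with error at most $(d+1)\varepsilon$.*

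*Proof.* For a basis $\phi_1,\dots,\phi_d$, choose the points to maximize $|\det(\phi_j(t_i))|$ and apply Cramer's rule. The last statement follows from the triangle inequality. $\square$

**Lemma 6.2.** *If $0<|\lambda|\le1/N$, the inverse $(c_{p\beta})$ of the matrix $(e^{2\lambda\beta q})_{\beta,q=0}^N$ satisfies*

$$\sum_{p,\beta}|c_{p\beta}|\le\Big(\frac{2e^3}{N|\lambda|}\Big)^N.$$

*Proof.* The $p$-th row lists the coefficients of the $p$-th Lagrange polynomial for the nodes $w_q=e^{2\lambda q}$. We have $|w_p-w_q|\ge2|\lambda||p-q|\min(w_p,w_q)$ and $1+w_q\le2e^2\min(w_p,w_q)$. Thus

$$\sum_\beta|c_{p\beta}|\le\prod_{q\ne p}\frac{1+w_q}{|w_p-w_q|}\le\frac{(e^2/|\lambda|)^N}{p!\,(N-p)!}.$$

Sum over $p$ and use $N!\ge(N/e)^N$. $\square$

**Proof of Theorem 2.2.** Assume $u\ne v$. Put $N=kl$, $\varepsilon=\sigma(u,l+1)$ and $g_q=e^{\lambda q^2}f_q$. Note that $N|\lambda|=|u-v|/V\le1$.

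The matrix $(g_{j+\beta})$ with $-2N\le j\le N$ and $0\le\beta\le N$ is a submatrix of $\mathbf E(u)\circ\mathbf Y$. It is therefore entrywise within $\varepsilon$ of a matrix of rank at most $l$. For integers $-2N\le\alpha\le0$ and $0\le\beta\le N$, define a vector $U_{\alpha,\beta}$ with entries

$$U_{\alpha,\beta}(q)=e^{2\lambda\beta q}f_{q+\alpha+\beta}=e^{-\lambda(q+\alpha)^2}e^{-\lambda\beta(\beta+2\alpha)}g_{(q+\alpha)+\beta},\qquad0\le q\le N.$$

The product of the two factors multiplying $g$ is $e^{2\lambda\beta q-\lambda(q+\alpha+\beta)^2}\le e^{4N}$. For fixed $\alpha$, one factor depends only on $q$ and the other only on $\beta$. Hence the vectors $U_{\alpha,\beta}$ lie within $e^{4N}\varepsilon$, in the maximum norm, of a space $\mathcal V_\alpha$ of dimension at most $l$.

The functions $\alpha\mapsto f_{j+\alpha}$, $j\in\mathbb Z$, span a space of dimension at most $k$. Lemma 6.1 gives at most $k$ points $\alpha_i$ with $U_{\alpha,\beta}=\sum_i\ell_i(\alpha)U_{\alpha_i,\beta}$. So every $U_{\alpha,\beta}$ is within $ke^{4N}\varepsilon$ of $\mathcal V=\sum_i\mathcal V_{\alpha_i}$, and $\dim\mathcal V\le N$.

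Choose $\theta\in\mathbb C^{N+1}$ orthogonal to $\mathcal V$ with $\sum_q|\theta_q|=1$. For $0\le p,q\le N$,

$$\sum_\beta c_{p\beta}U_{-p-\beta,\beta}(q)=f_{q-p}\,\delta_{pq}=f_0\,\delta_{pq}.$$

Pairing with $\theta$ gives $|\theta_p|\le ke^{4N}\varepsilon\sum_\beta|c_{p\beta}|$. Summing over $p$ and applying Lemma 6.2, we obtain

$$1\le k\varepsilon\Big(\frac{2e^7V}{|u-v|}\Big)^N.$$

Since $k\le2^N$ and $4e^7<e^9$, the theorem follows. $\square$

## 6.4 Three lemmas on exponential sums

These estimates are uniform in the exponents. The first belongs to the family of Turán–Nazarov inequalities [14].

**Lemma 6.3.** *There is an absolute constant $C_0$ with the following property. Let $b\ge0$ and $c,r>0$, and suppose that $\Lambda:=C_0k(1+b/r)<cr^2$. Let $p\in\mathcal E_k$ satisfy $|p(0)|=1$ and $|p(t)|\le e^{c(b^2+t^2)}$ on $\mathbb R$. Then for every real $a$ there is $t\in[a-r,a+r]$ with*

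$$|p(t)|\ge\exp\big(-2c(b+2r)|t|-\Lambda\big).$$

*Proof.* By reflection, assume $a\ge0$. Put $p_1(t)=p(t)e^{2c(b+2r)t}$ and $h=r/k$. The sequence $(p_1(nh))_{n\in\mathbb Z}$ satisfies a linear recurrence with characteristic polynomial $P(w)=\prod_{i=1}^k(w-w_i)$.

The integral $\int_1^2\log\frac{\rho+t}{|\rho-t|}\,d\rho$ is bounded uniformly in $t\ge0$. Hence, for some $\rho\in[1,2]$, we have $\max|P|\le C^k\min|P|$ on the circle $|w|=\rho$. Expand $1/P=\sum_ns_nw^n$ on that circle, and set

$$A=\lfloor a/h\rfloor,\qquad B=\lfloor(b+r)/h\rfloor,\qquad S(w)=\sum_{-B-k\le n\le A}s_nw^n.$$

The Laurent polynomial $1-PS=\sum_nt_nw^n$ contains only powers in $[-B-k,-B-1]\cup[A+1,A+k]$. Cauchy's estimates for $P$ and $1/P$ give $|t_n|\le(k+1)C^k2^{B+k}$. Thus $\sum_n|t_n|\le e^\Lambda$ if $C_0$ is large enough. The recurrence gives $p_1(0)=\sum_nt_np_1(nh)$, and so

$$1\le e^\Lambda\max\{|p_1(t)|:t\in[-b-2r,-b-r]\cup[a,a+r]\}.$$

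On the first interval, $|p_1(t)|\le e^{c(b^2-t^2)}\le e^{-cr^2}<e^{-\Lambda}$. Therefore $|p_1(t)|\ge e^{-\Lambda}$ at some point of the second. $\square$

**Lemma 6.4.** *Let $p\in\mathcal E_k$ have exponents $a_1,\dots,a_k$, and let $|p(\zeta)|\le M$ for $|\zeta|\le2r$. Let $N\ge k$ be an integer and put $\rho=40N/r$. There is a function $p_0$ annihilated by $\prod_{|a_i|\le\rho}(\partial-a_i)$ such that $|p-p_0|\le Me^{-N}$ for $|\zeta|\le r$.*

*Proof.* Let $P(w)=\prod_{|a_i|>\rho}(1-w/a_i)$, and let $S$ be the Taylor polynomial of $1/P$ of degree $N$. Then $p_0=(SP)(\partial)p$ is annihilated by the stated operator, and $1-SP=\sum_{n=N+1}^{N+k}t_nw^n$.

The coefficients of $SP$ are dominated by those of $\big(\frac{1+w/\rho}{1-w/\rho}\big)^k$. Evaluating this series at $w=\rho/2$ gives $|t_n|\le3^k(2/\rho)^n$. For $n\le2N$ and $|\zeta|\le r$, Cauchy's estimate gives $|p^{(n)}(\zeta)|\le M(2N/r)^n$. Thus

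$$|p-p_0|\le3^kM\sum_{n>N}10^{-n}\le Me^{-N}.\qquad\square$$

**Lemma 6.5.** *If $Y\in\mathcal G_k(v)$ and $w\ge v$, then*

$$\sup_{x,\omega_0\in\mathbb R}\sqrt w\,\Big|\int Y(\omega)e^{-w(\omega-\omega_0)^2-\iota x\omega}\,d\omega\Big|\ge\frac{\|Y\|_\infty}{Ck^3}.$$

*Proof.* After translating, dilating and normalizing, assume that $|Y(0)|=\|Y\|_\infty=1$ and $v+w=1$. Write $Y=e^{-v\omega^2}p$, so that $|p(\omega)|\le e^{\omega^2/2}$. Let $a_i$ be the exponents of $p$, and put

$$\psi(x)=\int p(\omega)e^{-\iota x\omega}e^{-\omega^2}\,d\omega,\qquad d(x)=\min_i|x-\operatorname{Im}a_i|.$$

When $d(x)>0$, the operator $\prod_i(1-(a_i-\iota x)^{-2}\partial^2)$ annihilates $p(\omega)e^{-\iota x\omega}$. Cauchy's estimate on a circle of radius $\sqrt n$ gives $|\partial^{2n}e^{-\omega^2}|\le(Cn)^ne^{-3\omega^2/4}$. Integrating by parts, we find that for $d(x)^2\ge Ck$,

$$|\psi(x)|\le\sum_{n=1}^k\binom kn\frac{(Cn)^n}{d(x)^{2n}}\le\frac{Ck}{d(x)^2}.$$

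For $\rho^2\ge Ck$, Fourier inversion at $\omega=0$ now yields

$$2\pi\le\int|\psi|\le2k\rho\|\psi\|_\infty+Ck^2/\rho.$$

Take $\rho$ to be a large multiple of $k^2$, and note that $w\ge1/2$. $\square$

## 6.5 Proof of Proposition 2.2

We may assume $c\ge1/L$. Indeed, replacing $c$ by $\max(c,1/L)$ preserves the hypotheses. Since $kl/L^2\to0$, the conclusion for this larger value forces it to equal $c$ eventually. Put

$$X=\sqrt{L/c},\qquad r=X\max\{c,(k+l)/L\}^{1/4}.$$

Then $X\to\infty$, $X\le L$, and

$$r=o(X),\qquad L=o(r^2),\qquad (k+l)X/r=o(cr^2),\qquad cr^2=o(L). \tag{6.2}$$

Fix an integer $m\ge1$. Let $\delta=1/(m+2)$ and $D=\{z:|x|+|y|\le(1-\delta)X\}$. All estimates below hold far enough along the sequence, uniformly over the points of $D$. Define

$$\Phi(z)=|f(z)|e^{-\pi x^2},\qquad\tilde\Phi(z)=|g(z)|e^{-\pi y^2}.$$

By (2.3), $\Phi\le e^{c|z|^2}$ and $|\Phi-\tilde\Phi|\le e^{c|z|^2-L}$.

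**Step 1: Points where $f$ is not small.** We claim that for every $z_1=x_1+\iota y_1\in D$ there is $z_2$ with

$$|z_2-z_1|\le2r,\qquad\Phi(z_2)\ge\exp\big(-2c|x_1y_1|-o(L)\big). \tag{6.3}$$

On the real axis, $|g(t)/g(0)|\le4e^{ct^2}\le e^{c(r^2+t^2)}$. Lemma 6.3 with $b=r$ gives a real $x_2$ with $|x_2-x_1|\le r$ and $|g(x_2)|\ge e^{-o(L)}$. Since $cx_2^2-L\le-\delta L$, we also have $\Phi(x_2)\ge e^{-o(L)}$.

Consequently $p(t)=f(x_2+\iota t)/f(x_2)$ satisfies $|p(t)|\le e^{c(b^2+t^2)}$ with $b=|x_1|+o(X)$. A second application of Lemma 6.3, with $a=y_1$, gives (6.3). In both applications, (6.2) ensures that $\Lambda<cr^2=o(L)$.

**Step 2: The translates lie near a space of small dimension.** For $\gamma=\beta+\iota\alpha$ with $\alpha,\beta$ real, define

$$U(\gamma,z)=f(z+\gamma)e^{-\pi(2\beta z+\beta\gamma+xz)},\qquad \tilde U(\gamma,z)=g(z+\gamma)e^{\pi\iota(2\alpha z+\alpha\gamma+yz)}.$$

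The second expression is the first with $f(z)$ replaced by $e^{\pi z^2}g(z)$. Hence

$$|U(\gamma,z)|=\Phi(z+\gamma),\qquad|U-\tilde U|\le e^{c|z+\gamma|^2-L}.$$

Let $Q=I\times J\subset D$ be a closed square whose side is a fixed multiple of $X$. Put $x_Q=\max_I|x|$, $y_Q=\max_J|y|$ and $\Gamma=\{\gamma:|\alpha|,|\beta|\le3r\}$. On $\Gamma\times Q$ we have $|U-\tilde U|\le\varepsilon$, where

$$\varepsilon:=\max_{\Gamma\times Q}e^{c|z+\gamma|^2-L}=\exp\big(c(x_Q^2+y_Q^2)-L+o(L)\big),\qquad\varepsilon\ge e^{-L}.$$

Let $a_i$ and $b_j$ be the exponents of $f$ and $g$, counted with multiplicity. For a large absolute constant $C_1$, set

$$k_Q=\#\Big\{i:\operatorname{dist}\Big(\frac{\operatorname{Re}a_i}{2\pi},I\Big)\le C_1r\Big\},\qquad l_Q=\#\Big\{j:\operatorname{dist}\Big(-\frac{\operatorname{Im}b_j}{2\pi},J\Big)\le C_1r\Big\}.$$

Let $\mathcal A$ and $\mathcal B$ be the kernels of $\prod(\partial-\iota a_i)$ and $\prod(\partial-b_j)$ on $[-3r,3r]$, where the products run over the indices just counted. Their dimensions are $k_Q$ and $l_Q$.

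Fix $z\in Q$ and $|\beta|\le3r$, put $x_0=x+\beta$, and consider

$$p(\zeta)=f(z+\beta+\zeta)e^{-\pi x_0^2-2\pi x_0\zeta}.$$

Its exponents are $a_i-2\pi x_0$. For $|\zeta|\le6r$,

$$|p(\zeta)|=\Phi(z+\beta+\zeta)e^{\pi(\operatorname{Re}\zeta)^2}\le e^{4L+36\pi r^2}\le e^{120r^2}.$$

Apply Lemma 6.4 with radius $3r$ and $N=\lceil121r^2\rceil$. It retains only exponents of modulus at most $Cr$, and the error is at most $e^{-r^2}\le\varepsilon$. Up to a unimodular factor independent of $\alpha$, the function $e^{2\pi\iota x_0\alpha}p(\iota\alpha)$ equals $e^{\pi\iota\alpha\beta}U(\gamma,z)$. Therefore

$$\alpha\mapsto e^{\pi\iota\alpha\beta}U(\gamma,z)\quad\text{is uniformly within }\varepsilon\text{ of }\mathcal A. \tag{6.4}$$

Now fix $z$ and $\alpha$, and put $y_0=y+\alpha$. The function $g(z+\iota\alpha+\zeta)e^{-\pi y_0^2+2\pi\iota y_0\zeta}$ has exponents $b_j+2\pi\iota y_0$ and modulus $\tilde\Phi(z+\iota\alpha+\zeta)e^{\pi(\operatorname{Im}\zeta)^2}$. The same argument applies to it. Replacing $\tilde U$ by $U$ costs a further $\varepsilon$, so

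$$\beta\mapsto e^{-\pi\iota\alpha\beta}U(\gamma,z)\quad\text{is uniformly within }2\varepsilon\text{ of }\mathcal B. \tag{6.5}$$

Let $\alpha_i$ and $\beta_j$ be the points that Lemma 6.1 provides for $\mathcal A$ and $\mathcal B$. Interpolate first in $\alpha$ using (6.4), and then in $\beta$ using (6.5). The coefficients have modulus at most one and do not depend on $z$. Hence, for every $\gamma\in\Gamma$, the function $U(\gamma,\cdot)$ is uniformly on $Q$ within $Ckl\varepsilon$ of

$$\mathcal V=\operatorname{span}\{U(\beta_j+\iota\alpha_i,\cdot)|_Q\},\qquad\dim\mathcal V\le k_Ql_Q.$$

**Step 3: Gaussian wave packets lie near $\mathcal V$.** Let $dA$ denote area measure, and put

$$\kappa(z,z_1)=\exp\Big(\pi z\bar z_1-\frac\pi2|z|^2-\frac\pi2|z_1|^2\Big).$$

For $z_1\in Q$, choose $z_2$ as in (6.3). Set $\gamma_0=z_2-z_1$ and

$$\chi(\gamma)=\exp\Big(\pi\bar\gamma z_2-\pi\gamma\bar z_1-\frac\pi2|\gamma|^2-\frac\pi2|\gamma_0|^2\Big),\qquad|\chi(\gamma)|=e^{-\pi|\gamma-\gamma_0|^2/2}.$$

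For entire $H$, the mean value property about $a$ gives $\int H(\gamma)e^{\pi a\bar\gamma-\pi|\gamma|^2}dA(\gamma)=H(a)$ whenever the integral converges absolutely. With $F(z)=e^{-\pi z^2/2}f(z)$, we can write

$$U(\gamma,z)=F(z+\gamma)\exp\Big(-\pi\bar\gamma z-\frac\pi2|\gamma|^2-\frac\pi2|z|^2\Big).$$

Take $H(\gamma)=F(z+\gamma)e^{-\pi\gamma\bar z_1}$ and $a=z_2-z$. The integral converges absolutely because $c<\pi/2$, and we obtain

$$\int_{\mathbb C}\chi(\gamma)U(\gamma,z)\,dA(\gamma)=\xi\,\kappa(z,z_1), \tag{6.6}$$

where $\xi=F(z_2)\exp(-\pi z_2\bar z_1+\frac\pi2|z_1|^2-\frac\pi2|\gamma_0|^2)$ has modulus $\Phi(z_2)$.

Outside $\Gamma$ we have $|\gamma-\gamma_0|>r$. For $z\in Q$, the integrand has modulus at most $e^{2L-|\gamma-\gamma_0|^2}$. So the part of (6.6) outside $\Gamma$ is at most $\pi e^{2L-r^2}\le\varepsilon$. On $\Gamma$ we use Step 2 and $\int|\chi|\,dA=2$. After division by $\xi$, the uniform distance on $Q$ from $\kappa(\cdot,z_1)$ to $\mathcal V$ is at most

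$$\frac{Ckl\varepsilon}{\Phi(z_2)}\le\exp\big(c(x_Q+y_Q)^2-L+o(L)\big)\le e^{-\delta L}. \tag{6.7}$$

The last inequality holds because $x_Q+y_Q\le(1-\delta)X$.

**Step 4: Counting dimensions.** We use a trace argument of the kind introduced by Landau [8]. The function $\kappa$ is the kernel of an orthogonal projection on $L^2(\mathbb C)$, whose range is the Fock space multiplied by $e^{-\pi|z|^2/2}$ (see [16, Chapter 2]). Thus every unit vector $\phi\in L^2(Q)$ satisfies

$$\int_Q|\langle\phi,\kappa(\cdot,z_1)\rangle_{L^2(Q)}|^2\,dA(z_1)\le1.$$

Sum this over an orthonormal basis of $\mathcal V$. Pythagoras' theorem and (6.7) give

$$k_Ql_Q\ge\dim\mathcal V\ge\int_Q\int_Qe^{-\pi|z-z_1|^2}\,dA(z)\,dA(z_1)-|Q|^2e^{-2\delta L}=(1-o(1))|Q|. \tag{6.8}$$

**Step 5: Summing over squares.** Consider the $2m$ squares

$$\pm\,\delta X\big([j-1,j]\times[m-j,m-j+1]\big),\qquad1\le j\le m.$$

They lie in $D$, since $(m+1)\delta=1-\delta$. Shrink each about its center by the factor $1-\delta$. On either axis, their projections are now separated by at least $\delta^2X$, which eventually exceeds $2C_1r$. No exponent is counted for two squares, so $\sum_Qk_Q\le k$ and $\sum_Ql_Q\le l$. By the Cauchy–Schwarz inequality and (6.8),

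$$\sqrt{kl}\ge\sum_Q\sqrt{k_Ql_Q}\ge(1-o(1))\,2(1-2\delta)(1-\delta)X.$$

Since $m$ is arbitrary and $X^2=L/c$, the proposition follows. $\square$

## 6.6 Proof of Theorem 2.3

Suppose the theorem fails for some $\eta>0$. Then for every integer $m\ge2$ there are $k,l\ge1$, a ratio $R\ge m$, and functions $Y\in\mathcal G_k(v)$, $Z\in\mathcal G_l(u)$ with $u=R^2v$, such that

$$\|Y\|_\infty=1,\qquad\|Y-Z\|_\infty\le e^{-L_0},\qquad L_0=(1+\eta)\frac{\pi kl}{4R}+m(k+l).$$

Dilate so that $v=\frac{R-1}{4\pi R(R+1)}$, and put $w=Rv$ and $c=\pi/(R-1)$. Then

$$\frac1{4(u+w)}=c,\qquad\frac1{4(v+w)}=\pi+c,\qquad\frac1{4w}=\pi+2c.$$

Define the Bargmann-type transform $\mathcal TY(z)=\int Y(\omega)e^{-w\omega^2-\iota z\omega}\,d\omega$. It satisfies

$$|\mathcal TY(z)|e^{-(\pi+2c)y^2}=\Big|\int Y(\omega)e^{-w(\omega-y/(2w))^2-\iota x\omega}\,d\omega\Big|. \tag{6.9}$$

This function is continuous and tends to zero at infinity. Translating and modulating $Y$ and $Z$ together preserves their classes and the norms above. We may therefore assume that (6.9) is largest at $z=0$. Lemma 6.5 then gives $|\mathcal TY(0)|\ge(Ck^3\sqrt w)^{-1}$. Applying (6.9) to $Y-Z$ gives

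$$|\mathcal T(Y-Z)(z)|\le\sqrt{\pi/w}\,e^{(\pi+2c)y^2-L_0}.$$

Set

$$f(z)=e^{(\pi+c)z^2}\frac{\mathcal TY(z)}{\mathcal TY(0)},\qquad g(z)=e^{cz^2}\frac{\mathcal TZ(z)}{\mathcal TY(0)}.$$

The transform of $e^{-v\omega^2+a\omega}$ is $\sqrt{\pi/(v+w)}\,e^{(\pi+c)(a-\iota z)^2}$. Differentiating in $a$ covers repeated exponents. Hence $f\in\mathcal E_k$, and likewise $g\in\mathcal E_l$.

We have $f(0)=1$ and $|e^{(\pi+c)z^2}|e^{(\pi+2c)y^2}=e^{\pi x^2+c|z|^2}$. The preceding bounds therefore give (2.3) with $L=L_0-\log(Ck^3)$. As $m\to\infty$, we have $c\to0$, $L/L_0\to1$ and $L/(k+l)\to\infty$. But

$$\limsup\frac{ckl}L\le\frac4{1+\eta}<4,$$

which contradicts Proposition 2.2. $\square$
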